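# On the decay of the minimal distance and the minimal area in point sets with no large convex subset

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how far from degenerate the triples of a planar set can be when few of its points are in convex position. For every $\varepsilon>0$ and all large $n$, we construct $n$ points in general position, with positive integer coordinates at most $n^{1+\varepsilon}$, of which at most $O_\varepsilon(\log n)$ are in convex position. This answers questions of Welzl and of Duque, Fabila-Monroy and Hidalgo-Toscano for every grid exponent greater than $1$. Next, let $h=n^{o(1)}$ with $h/\log n\to\infty$, and consider $n$-point sets in the unit disk with at most $h$ points in convex position. We show that their best possible minimal triangle area is $n^{-2+o(1)}$. Their best possible minimal distance from a point to a line through two others is $n^{-\alpha+o(1)}$, for a constant $\alpha\ge1$ independent of $h$. A construction of Bhowmick and Gottwald gives $\alpha\le 3/2$.

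*Keywords:* Singular values; convex position; Erdős–Szekeres theorem; integer grids; Heilbronn's triangle problem.

*AMS Subject Classifications:* 52C10, 15A18, 05D10

## 1. Introduction

The smallest singular values of the square submatrices of a rectangular matrix measure how well its rows survive erasures. For matrices of size $n+3$ by $n$, Liu and Wang [9] related them to a problem in the plane. Let $P$ be a set of $n$ points in the unit disk in *general position*, that is, with no three collinear. We write:

- $d(P)$ for the least distance from a point of $P$ to a line through two others;
- $\Delta(P)$ for the least area of a triangle spanned by $P$;
- $h(P)$ for the size of a largest subset in convex position.

The main geometric estimate of Liu and Wang is that $d(P)\le C/k^2$ if $k$ points lie on the boundary of the convex hull [9, Lemma 4.4]. They also examine the opposite extreme, the Erdős–Szekeres sets, for which $h(P)=O(\log n)$. Their computations there again suggest $d(P)=O(n^{-2})$. For arbitrary sets they conjecture that $d(P)=O(n^{-1-c})$ for some $c>0$ [9, Conjecture 4.12].

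With no restriction on $h(P)$, Bhowmick and Gottwald [2] recently constructed sets with $d(P)\ge n^{-3/2-o(1)}$. For areas, Erdős's parabola modulo a prime gives $\Delta(P)\ge cn^{-2}$ (see [12]), and the preprint [11] gives $\Delta(P)\ge cn^{-2+\eta}$ for some $\eta>0$.

The simplest way to keep all triples nondegenerate is to use small integer coordinates. Every set in general position has $h(P)\ge\frac12\log_2 n$ [7], and this order is attained [8], but the classical coordinates are very large. Bounding the ratio of the largest to the smallest distance can force polynomially large convex subsets [1, 13]. Welzl asked whether integer coordinates at most $n^\gamma$ do the same (see [14], [3] and [6, Problem 2]).

Duque, Fabila-Monroy and Hidalgo-Toscano [6] drew the Erdős–Szekeres sets on a grid of side $O(n^2\log^3n)$, so the answer is negative for $\gamma>2$. They also described a variant that suggests the exponent $1.8999\ldots$. They conjectured that the answer is negative for all $\gamma\ge1$, and asked whether $h(P)=O_\gamma(\log n)$ is always possible [6, Problem 3].

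The main contribution of this paper is a construction that settles these questions for every $\gamma>1$. For each $\varepsilon>0$ and all large $n$, it gives $n$ points in general position with coordinates at most $n^{1+\varepsilon}$ and $h(P)=O_\varepsilon(\log n)$. The exponent $1$ cannot be lowered, since a row of the grid holds at most two points, and the order $\log n$ cannot be lowered either. With other parameters, the construction gives $h(P)\le n^\varepsilon$ on a grid of side $O_\varepsilon(n)$. The endpoint $\gamma=1$ itself remains open.

We also prove that $\Delta(P)\le Ch(P)^3/n^2$. Hence Heilbronn's exponent $2$ is exactly right for sets with no large convex subset, although by [11] it is not right in general.

For distances, we show that this class has a well-defined exponent $\alpha\in[1,3/2]$. In particular, $h(P)=O_\varepsilon(\log n)$ is compatible with $d(P)\ge c_\varepsilon n^{-3/2-\varepsilon}$. So the rate $n^{-2}$ does not extend from the Erdős–Szekeres sets to all sets with logarithmic convex subsets. It also follows that the bound $C/k^2$ of Liu and Wang has the optimal order for $k\ge n^{3/4+\varepsilon}$. The value $3/2$ comes from [2], and we do not improve it.

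Several ingredients have earlier sources. Ordering slopes by scale goes back to [7, 8] and is used in [2, 6]. Parabolas with disjoint ranges of slopes are used in [2], and we apply them $p$-adically. Random sets with logarithmically many points in each strip, and their self-similar products, appear in [4, 5]. Labelling points by their longest cups is a standard device (see, for instance, [10]).

This paper is structured as follows: in Sec. 2, we prove some lemmas on cups and caps, including the upper bound for areas; in Sec. 3, we construct the sets on a nearly linear grid; in Sec. 4, we study the minimal distance; and in Sec. 5, we return to matrices.

## 2. Some Lemmas on Cups and Caps

Logarithms are natural unless a base is shown. A *chord* of $P$ joins two of its points. Points listed by increasing $x$-coordinate form a *cup* if the slopes of consecutive edges increase, and a *cap* if they decrease.

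The *width* of a triple is the least width of a strip containing it. It equals twice the area divided by the longest side, so $d(P)$ is the least width of a triple in $P$. We use two elementary facts.

- A linear map with smallest singular value $\tau$ multiplies each width by at least $\tau$.
- A triangle with sides $e_1,e_2$ meeting at an angle $\theta$ has width at least
$$\frac{|e_1||e_2|\sin\theta}{|e_1|+|e_2|}\ge\tfrac12\min(|e_1|,|e_2|)\sin\theta. \tag{2.1}$$

First, we bound convex subsets when chords at different scales have different slopes.

**Lemma 2.1.** *Let $P$ be in general position with distinct $x$-coordinates, and let each chord have a level in $\{0,\dots,r-1\}$. Suppose that there are pairwise disjoint intervals $I_j\subset(0,\infty)$ such that the absolute value of the slope of each chord of level $j$ lies in $I_j$. If every cup or cap whose edges all have the same level has at most $H$ vertices, then $h(P)\le4rH$.*

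**Proof.** The boundary of a convex polygon consists of a cup and a cap. Along each of them the slopes are monotone. So the edges with slope in $I_j$ are consecutive, and so are those with slope in $-I_j$. The boundary therefore splits into at most $4r$ cups and caps, each of a single level. ∎

Conversely, a set with no large convex subset has a large part that misses an interval of slopes.

**Lemma 2.2.** *Let $P$ be a set of $n$ points in general position with distinct $x$-coordinates, and let $h\ge3$ be an integer with $h(P)\le h$. There are $\sigma\in(0,1)$ and $P'\subset P$ with $|P'|\ge n/(2h)$ such that $\phi=y-\sigma x$ satisfies*
$$|x(U)-x(V)|\le4h\,|\phi(U)-\phi(V)|\qquad(U,V\in P'). \tag{2.2}$$

**Proof.** For $0\le i\le2h$, let $u_i(V)$ be the largest number of vertices of a cup that ends at $V$ and has all its slopes less than $i/(2h)$. A single point counts as a cup. Then
$$1\le u_0(V)\le u_1(V)\le\dots\le u_{2h}(V)\le h.$$
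For each $V$, fewer than half of the $2h$ steps in this chain are strict. Hence there is an $i$ such that $u_i(V)=u_{i+1}(V)$ for at least $n/2$ points. Among these, choose a set $P'$ of at least $n/(2h)$ points with the same value $u$.

Suppose that $U,V\in P'$, that $U$ is to the left of $V$, and that $UV$ has slope in $[\frac i{2h},\frac{i+1}{2h})$. Appending $V$ to a cup that realizes $u_i(U)$ gives $u_{i+1}(V)\ge u+1$, a contradiction. So all slopes in $P'$ differ by at least $1/(4h)$ from the midpoint $\sigma$ of this interval. This is (2.2). ∎

**Lemma 2.3.** *If $P$ consists of $n\ge3$ points in general position in the unit disk, then*
$$\Delta(P)\le1024\,h(P)^3/n^2. \tag{2.3}$$

**Proof.** Put $h=h(P)$. The bound is trivial if $n<6h$, so assume $n\ge 6h$. Rotate the disk so that the $x$-coordinates are distinct, and apply Lemma 2.2. Then $k=|P'|\ge3$.

The values of $\phi$ lie in an interval of length $2\sqrt2$. Order $P'$ by $\phi$ and consider the triples in positions $(1,2,3),(3,4,5),\dots$. There are $\lfloor(k-1)/2\rfloor\ge k/4$ of them, so on one of them $\phi$ varies by at most $w=16\sqrt2\,h/n$.

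By (2.2), $x$ varies by at most $4hw$ on this triple. The map $(x,y)\mapsto(x,\phi)$ preserves area, so the triangle has area at most $2hw^2$. ∎

## 3. Construction on a Nearly Linear Grid

The coordinates will be written in a large base. The lowest digit in which two points differ determines the slope of their chord $p$-adically, and this gives general position. The highest such digit determines the real size of the slope, and this limits the convex subsets. We also need digit sets that meet every strip in few points, so we begin with a counting lemma.

**Lemma 3.1.** *Let $p$ be a prime, and let $\Pi\subset\mathbb F_p^2$ have at most two points on each line. A strip of width $2$ contains at most $24p$ points of $\{0,\dots,p^2-1\}^2$ whose residues modulo $p$ lie in $\Pi$.*

**Proof.** After exchanging the coordinates if necessary, the strip has slope $\sigma$ with $|\sigma|\le1$. On the strip, $y-\sigma x$ ranges over an interval of length at most $3$. By Dirichlet's approximation theorem, there are coprime integers $a,b$ with $1\le b\le p$ and
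$$\eta:=|b\sigma-a|\le1/p.$$
Since $by-ax=b(y-\sigma x)+(b\sigma-a)x$, the grid points of the strip lie on at most $4b+\eta p^2$ lines of the form $by-ax=\text{const}$.

Consecutive lattice points on such a line differ by $(b,a)$. So the line contains at most $1+\nu$ grid points of the strip, where $\nu=\min(p^2/b,\,3/\eta)$ and $3/0=\infty$. These points are consecutive on the line.

Any $p$ consecutive lattice points on the line reduce to the $p$ points of a line in $\mathbb F_p^2$, and at most two of those lie in $\Pi$. The total count is therefore at most
$$2(4b+\eta p^2)(1+\nu/p)\le2(4p+p+4p+3p)=24p.\qquad∎$$

Now fix integers $m,r\ge1$ and a prime $p\ge8m$. Put $M=\lfloor p/(4m)\rfloor$, and let
$$g_i(t)=(t,\;t^2+2Mit)\qquad(0\le i<2m,\quad0\le t<M).$$
For $t\ne t'$ we have
$$g_i(t)-g_i(t')=(t-t')\,(1,\;t+t'+2Mi),\qquad 2Mi<t+t'+2Mi<2M(i+1)\le p. \tag{3.1}$$
Thus the slope of a chord of $g_i$ is nonzero modulo $p$, and its residue determines both $i$ and $t+t'$.

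For each $0\le l<m$, we will choose shifts $w_{l,t}\in\{0,\dots,p-1\}^2$. Given the shifts, define the *digit* $z_l(t,s)\in\{0,\dots,p^2-1\}^2$ by
$$z_l(t,s)\equiv g_{2l}(t)+p\,\bigl(g_{2l+1}(s)+w_{l,t}\bigr)\pmod{p^2}\qquad(0\le t,s<M),$$
and let $D_l$ be the set of these digits. For any choice of shifts,
$$z_l(t,s)-z_l(t',s')\equiv\begin{cases}g_{2l}(t)-g_{2l}(t')\pmod p,& t\ne t',\\[2pt] p\,\bigl(g_{2l+1}(s)-g_{2l+1}(s')\bigr)\pmod{p^2},& t=t'.\end{cases} \tag{3.2}$$
By (3.1), $|D_l|=M^2$, and two distinct digits of $D_l$ differ in both coordinates.

**Lemma 3.2.** *The shifts can be chosen so that every strip of width $2$ contains at most $T=120\log p$ points of each $D_l$.*

**Proof.** Fix $l$, and choose its $M$ shifts independently and uniformly. Let $E$ be the intersection of a fixed strip of width $2$ with $\{0,\dots,p^2-1\}^2$. Let $X_t$ be the number of $s$ with $z_l(t,s)\in E$. The variables $X_t$ are independent.

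For fixed $t$, write $z_l(t,s)=\rho_t+p\zeta_s$ with $\rho_t,\zeta_s\in\{0,\dots,p-1\}^2$. The residues of the $\zeta_s$ form a uniformly random translate of a fixed set of $M$ points on a parabola over $\mathbb F_p$. In particular, no three of the $\zeta_s$ are collinear. Any three of them span area at least $1/2$, so they have width greater than $1/(\sqrt2\,p)$.

The condition $z_l(t,s)\in E$ confines $\zeta_s$ to a strip of width $2/p$. This is a union of three strips of width $2/(3p)<1/(\sqrt2\,p)$. Hence $0\le X_t\le6$.

Let $E_t$ be the set of points of $E$ congruent to $g_{2l}(t)$ modulo $p$. Each $\zeta_s$ is uniformly distributed, so $\mathbb EX_t=M|E_t|/p^2\le|E_t|/p$. Lemma 3.1 then gives $\sum_t\mathbb EX_t\le24$. By convexity of the exponential function,
$$\mathbb E\exp\Bigl(\tfrac16\sum_tX_t\Bigr)\le\prod_t\Bigl(1+\tfrac{e-1}6\,\mathbb EX_t\Bigr)\le e^{4(e-1)}<e^7.$$
So $E$ contains more than $T$ digits with probability less than $e^7p^{-20}$.

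Half-planes cut out at most $p^8$ subsets of the $p^4$ grid points, so there are at most $p^{16}$ possible sets $E$. Since $p\ge11$, we have $e^7p^{-4}<1$, and some choice of shifts works for all of them. ∎

Fix such shifts, and put
$$B=2p^2,\qquad R=p^5.$$
For each $0\le k<mr$, choose a digit $(x_k,y_k)\in D_{k\bmod m}$, and form the point
$$\Bigl(\sum_{k<mr}B^kx_k,\;\;\sum_{k<mr}R^{\lfloor k/m\rfloor}B^ky_k\Bigr). \tag{3.3}$$
Let $P(p,m,r)$ be the set of all these points. We call the positions $k$ with $\lfloor k/m\rfloor=j$ the $j$th *block*.

**Lemma 3.3.** *The set $P(p,m,r)$ consists of $M^{2mr}$ points in general position. Their coordinates are nonnegative integers less than $R^{r-1}B^{mr}$.*

**Proof.** The bound on the coordinates is immediate. Describe each point by the list $t_0,s_0,t_1,s_1,\dots$ of the parameters of its digits, starting from $k=0$.

Take two different lists, and let $k=jm+l$ be the lowest position at which the digits differ. Put $e=0$ if they differ in $t_k$, and $e=1$ otherwise. Let $c\ne c'$ be the first differing entries.

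Higher positions contribute multiples of $B^{k+1}$ to the first coordinate of the chord, and multiples of $R^jB^{k+1}$ to the second. Since $p^2\mid B$, (3.1) and (3.2) show that the chord equals
$$\bigl(p^eB^k\xi,\;p^eR^jB^k\eta\bigr),$$
where $\xi,\eta$ are integers satisfying
$$\xi\equiv c-c'\not\equiv0,\qquad \eta\equiv(c-c')\bigl(c+c'+2M(2l+e)\bigr)\not\equiv0\pmod p.$$
In particular, the two points are distinct.

The slope $R^j\eta/\xi$ has $p$-adic valuation $5j$, so it determines $j$. By (3.1), the residue of $\eta/\xi$ modulo $p$ then determines $2l+e$ and $c+c'$. Thus the slope determines the first place where the two lists differ, and the sum of their entries there.

If three points were collinear, all three pairs of lists would first differ at the same place. The entries $c,c',c''$ there would be pairwise distinct and would satisfy $c+c'=c+c''$, which is impossible. ∎

**Lemma 3.4.** *We have $h(P(p,m,r))\le28\,r\,p^2\,T^m$.*

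**Proof.** Since $B=2p^2$, we have
$$\tfrac12+\sum_{i<k}(p^2-1)B^i\le\tfrac12B^k\qquad(k\ge0). \tag{3.4}$$

Take a chord, let $k$ be the highest position at which its endpoints have different digits, and call $j=\lfloor k/m\rfloor$ its level. Distinct digits differ in both coordinates. So (3.4) shows that the chord $(\xi,\eta)$ satisfies
$$\tfrac12B^k<|\xi|<\tfrac12B^{k+1},\qquad\tfrac12R^jB^k<|\eta|<\tfrac12R^jB^{k+1}.$$
The absolute value of its slope therefore lies in $I_j=(R^j/B,\;R^jB)$. These intervals are disjoint because $R>B^2$. It also follows from (3.4) that the order by $x$-coordinate is the lexicographic order of $(x_{mr-1},\dots,x_0)$.

By Lemma 2.1, it suffices to show that a cup or cap whose edges all have level $j$ has at most $7p^2T^m$ vertices.

All its vertices have the same digits in the blocks above $j$. Their strings of digits in block $j$ are pairwise different. Indeed, if two vertices had the same string, then so would all vertices between them, and some edge would have level less than $j$.

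Subtract the common contribution of the higher blocks. Then divide $x$ by $B^{jm}$ and $y$ by $R^jB^{jm}$. The result is again a cup or cap, and by (3.4) each vertex has the form
$$V=\sum_{l<m}B^lz_l+v,\qquad z_l\in D_l,\quad v\in[0,\tfrac12)^2.$$

Divide the angles in $(-\pi/2,\pi/2)$ into $\lceil\pi B\rceil\le7p^2$ intervals of length at most $1/B$. The edges with direction in one interval form a consecutive subchain, and every chord of that subchain has direction in the same interval. Hence there is a unit vector $\nu$ such that
$$|\langle\nu,V-V'\rangle|\le|V-V'|/B$$
for all vertices $V,V'$ of the subchain.

Suppose that two such vertices share the digits $z_{l+1},\dots,z_{m-1}$. By (3.4),
$$|V-V'|\le B^{l+1}/\sqrt2,\qquad|V-V'-B^l(z_l-z_l')|\le B^l/\sqrt2.$$
Therefore $|\langle\nu,z_l-z_l'\rangle|\le\sqrt2$. So, once the higher digits are fixed, the digits $z_l$ occurring in the subchain lie in a strip of width $2$. By Lemma 3.2 there are at most $T$ of them.

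Descending from $l=m-1$ to $l=0$, we find at most $T^m$ strings, and hence at most $T^m$ vertices, in each subchain. ∎

We can now choose the parameters.

**Theorem 3.5.** *There is an absolute constant $C$ such that the following hold for $0<\varepsilon<1$ and $n\ge n_0(\varepsilon)$.*

1. *Some set $P$ of $n$ points in general position has positive integer coordinates at most $n^{1+\varepsilon}$ and satisfies*
$$h(P)\le(2/\varepsilon)^{C/\varepsilon}\log n.$$
2. *Some set $P$ of $n$ points in general position has positive integer coordinates at most $(2/\varepsilon)^{C/\varepsilon}\,n$ and satisfies $h(P)\le n^\varepsilon$.*

**Proof.** In both cases we take $n$ points of $P(p,m,r)$ and translate them by $(1,1)$. The primes exist by Bertrand's postulate.

For (1), let $m=1+\lceil8/\varepsilon\rceil$, and choose a prime $p$ between $(12m)^m$ and $2(12m)^m$. Since $M\ge p/(8m)$, the number $q=M^{2m}$ is at least $p^{2m-2}$. Hence
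$$RB^m=2^mp^{2m+5}\le p^{2m+6}\le q^{1+4/(m-1)}\le q^{1+\varepsilon/2}.$$
Let $r$ be the least integer with $q^r\ge n$. By Lemma 3.3, the coordinates are at most $(qn)^{1+\varepsilon/2}$. For large $n$ this is at most $n^{1+\varepsilon}$, and also $r\le\log n$. Lemma 3.4 gives
$$h(P)\le28p^2(120\log p)^m\log n=m^{O(m)}\log n.$$

For (2), let $r=1$, $m=\lceil2/\varepsilon\rceil$ and $M_0=\lceil n^{1/(2m)}\rceil\ge2$. Choose a prime $p$ between $4mM_0$ and $8mM_0$. Then $M\ge M_0$, so there are at least $n$ points. The coordinates are at most
$$(2p^2)^m\le(512m^2)^m\,n.$$
Lemma 3.4 gives $h(P)=O_m\bigl(n^{1/m}(\log n)^m\bigr)$, which is at most $n^\varepsilon$ for large $n$. ∎

From this theorem, we obtain the exact exponent for areas.

**Corollary 3.6.** *Suppose that $h_n/\log n\to\infty$ and $h_n=n^{o(1)}$. The supremum of $\Delta(P)$ over $n$-point sets in general position in the unit disk with $h(P)\le h_n$ is $n^{-2+o(1)}$.*

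**Proof.** The upper bound is Lemma 2.3. For the lower bound, fix $\varepsilon$, scale the set of Theorem 3.5(1) by $n^{-1-\varepsilon}$, and translate it into the disk. Every triangle then has area at least $\frac12n^{-2-2\varepsilon}$, and $h(P)\le h_n$ for large $n$. ∎

## 4. Decay Rate for the Minimal Distance

Call $Q\subset[0,1]^2$ a *seed* if it is a finite set of at least three points in general position, all of whose chords have slope in $[1,2]$. Define
$$\alpha=\inf_{Q\text{ a seed}}\frac{\log\bigl(1000/d(Q)\bigr)}{\log|Q|}. \tag{4.1}$$
We will see that $\alpha$ governs all sets with small convex subsets. First, we iterate a seed.

**Lemma 4.1.** *Let $Q$ be a seed with $s$ points, and let $r\ge1$. There is a set $P\subset[0,\frac{100}{99}]^2$ of $s^r$ points, with all chord slopes in $(0,2.2]$, such that*
$$d(P)\ge\bigl(d(Q)/1000\bigr)^r,\qquad h(P)\le4rs.$$

**Proof.** Put $\delta=d(Q)\le1$, $a=\delta/100$, $b=\delta/1000$ and $L=\operatorname{diag}(a,b)$. Let
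$$P=\Bigl\{\sum_{j=0}^{r-1}L^jq_j:\;q_0,\dots,q_{r-1}\in Q\Bigr\}.$$
Give a chord the level $j$ if the words of its endpoints first differ at $j$. Such a chord equals $L^j(q_j-q_j'+e)$, where both coordinates of $e$ are at most $a/(1-a)\le\delta/99$ in absolute value.

Points of $Q$ are at distance at least $\delta$ from one another. So both coordinates of $q_j-q_j'$ are at least $\delta/\sqrt5$ in absolute value. It follows that $q_j-q_j'+e$ has slope in $[0.9,\,2.2]$. Its first coordinate is at least $\delta/3$ in absolute value and has the same sign as that of $q_j-q_j'$.

Hence chords of level $j$ have slopes in $10^{-j}[0.9,\,2.2]$, and these intervals are disjoint. In a cup or cap whose edges all have level $j$, the $x$-coordinates of the letters $q_j$ increase strictly, so there are at most $s$ vertices. Once general position is checked below, Lemma 2.1 gives $h(P)\le4rs$.

Take three words, let $j$ be the first place where they do not all agree, and apply $L^{-j}$ to the triangle. There are two cases.

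If the three letters at $j$ are distinct, then up to a common translation each vertex differs from its letter by a vector in $[0,\delta/99]^2$. The width is then at least $\delta-\sqrt2\,\delta/99\ge\delta/2$.

Otherwise, two words agree at $j$ and first differ at some $j'>j$. The side joining them has slope in $(0,\,0.22]$ and length at least $a^{j'-j}\delta/3$. A side to the third vertex has slope in $[0.9,\,2.2]$ and length at least $\delta/3$. The sine of the angle between these sides exceeds $1/3$. By (2.1), the width is at least $a^{j'-j}\delta/18$.

Applying $L^j$ multiplies the width by at least $b^j$. In both cases the original width is at least $b^{r-1}\delta/18\ge b^r$. ∎

**Theorem 4.2.** *The constant $\alpha$ satisfies $1\le\alpha\le3/2$ and has the following properties.*

1. *For every $\varepsilon>0$ there are $c,C>0$ such that, for every $n\ge3$, some $n$-point set in the unit disk has*
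$$d(P)\ge cn^{-\alpha-\varepsilon}\quad\text{and}\quad h(P)\le C\log n.$$
2. *Every set of $n\ge3$ points in general position in the unit disk has*
$$d(P)\le2\cdot10^5\,h(P)\,\bigl(2h(P)/n\bigr)^\alpha.$$

*Consequently, if $h_n/\log n\to\infty$ and $h_n=n^{o(1)}$, then the supremum of $d(P)$ over $n$-point sets in general position in the unit disk with $h(P)\le h_n$ is $n^{-\alpha+o(1)}$.*

**Proof.** Some three points of a seed $Q$ lie in a vertical strip of width $4/|Q|$. Hence $\alpha\ge1$.

For the upper bound, we use the following result of Bhowmick and Gottwald [2, Lemma 3.1 and Sec. 3.2].

> For all integers $m\ge1$ and $M\ge2$, there is a set of $M^{2m}$ points in $[0,\frac54]\times[0,1]$ such that every chord has slope within $1/(32M)$ of $1/M$, and every triple has width at least $2(1024mM^3)^{-m-3}$.

Multiply the second coordinate by $3M/2$, which does not decrease any width. All slopes now lie in $[1.45,\,1.55]$, so the set fits in a square of side $2$. Scaling by $1/2$ and translating gives a seed with $d(Q)\ge(1024mM^3)^{-m-3}$. Letting $M\to\infty$ in (4.1) yields $\alpha\le3(m+3)/(2m)$. Letting $m\to\infty$ yields $\alpha\le3/2$.

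For (1), fix a seed whose ratio in (4.1) is at most $\alpha+\varepsilon$. Apply Lemma 4.1 with $r=\lceil\log n/\log|Q|\rceil$, keep $n$ points, and translate them into the disk.

For (2), put $h=h(P)$. The bound is trivial if $n<6h$, so assume $n\ge 6h$. After a rotation, Lemma 2.2 gives $P'$ and $\phi$ with $|P'|\ge n/(2h)\ge3$. Consider the linear map
$$F(x,y)=\frac15\Bigl(\phi,\;\frac32\phi+\frac x{8h}\Bigr).$$
By (2.2), all chords of $F(P')$ have slope in $[1,2]$. Each coordinate of $F$ varies by less than $1$ on the disk. So a translate $Q$ of $F(P')$ is a seed.

The map $F$ has norm less than $1$ and determinant of absolute value $1/(200h)$. Its smallest singular value is therefore at least $1/(200h)$. By (4.1),
$$\frac{d(P)}{200h}\le d(Q)\le1000\,|Q|^{-\alpha}\le1000\,(2h/n)^\alpha.$$
This proves (2). The last assertion follows from (1) and (2). ∎

Next, we show how far the estimate $C/k^2$ in [9, Lemma 4.4] can be improved.

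**Corollary 4.3.** *For every $\varepsilon>0$ there are $c,C>0$ with the following property. For all $3\le k\le n$, some $n$-point set $P$ in the unit disk has at least $k$ vertices on its convex hull and satisfies*
$$h(P)\le k+C\log n,\qquad d(P)\ge c\min\bigl(k^{-2},\,n^{-3/2-\varepsilon}\bigr).$$
*In particular, the order $k^{-2}$ is optimal when $k\ge n^{3/4+\varepsilon/2}$.*

**Proof.** Take $k$ points $(t,t^2)$, with $t$ equally spaced in $[-\frac1{10},\frac1{10}]$. Their triples have width at least $ck^{-2}$.

Next take the set supplied by Lemma 4.1 in the proof of Theorem 4.2(1), before it is translated. Keep $n-k$ of its points, apply $\operatorname{diag}(\frac1{100},\frac1{1000})$, and translate by $(0,\frac12)$. Triples in this second part have width at least $cn^{-3/2-\varepsilon}$, and at most $C\log n$ of its points are in convex position.

Chords inside either part have slope at most $0.22$ in absolute value. Chords between the parts have length at least $0.49$, and are vertical or have slope at least $4$ in absolute value. A chord inside a part has length at least $c\min(k^{-1},n^{-3/2-\varepsilon})$. So (2.1) gives the required bound for mixed triples.

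Finally, the tangent to the parabola at each of the first $k$ points has all other points strictly above it. These $k$ points are therefore vertices of the hull. ∎

**Remark 4.4.** Conjecture 4.12 of [9] implies $\alpha>1$. Conversely, if $\alpha>1$, then Theorem 4.2(2) proves that conjecture for all sets with $h(P)\le n^c$, for a sufficiently small $c>0$. We do not determine $\alpha$.

## 5. Matrices of Size $n+3$ by $n$

Liu and Wang use duality to pass from a matrix to the linear relations among its rows. Here we need the reverse direction. For a matrix $A$, let $A_S$ be the submatrix with rows indexed by $S$.

**Lemma 5.1.** *Let $n\ge1$, and let $P$ consist of $N=n+3$ points $(x_i,y_i)$ in general position in the unit disk. Let $V$ be the matrix with rows $(1,x_i,y_i)$. Let $A$ be an $N$ by $n$ matrix whose columns form an orthonormal basis of $\ker V^{\mathsf T}$. Then the rows of $A$ have norm at most $1$, and*
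$$\min_{|J|=3}\sigma_3(V_J)\ge\frac{d(P)}6,\qquad\min_{|S|=n}\sigma_n(A_S)\ge\frac{d(P)}{6\sqrt{2N}}.$$

**Proof.** Let $(c_0,c')\in\mathbb R\times\mathbb R^2$ be a unit vector. The entries of $V_J(c_0,c')^{\mathsf T}$ are the values of $c_0+\langle c',\cdot\rangle$ at three points of $P$. If $|c'|\ge\frac12$, two of them differ by at least $d(P)/2$. If $|c'|<\frac12$, each exceeds $\frac13\ge d(P)/6$ in absolute value. This proves the first inequality.

Let the columns of $U$ be an orthonormal basis of the column space of $V$. The matrix $[A\;\,U]$ is orthogonal, so the rows of $A$ have norm at most $1$. If $J$ is the complement of $S$, then
$$A_S^{\mathsf T}A_S=I-A_J^{\mathsf T}A_J,\qquad U_JU_J^{\mathsf T}=I-A_JA_J^{\mathsf T}.$$
Thus $\sigma_n(A_S)=\sigma_3(U_J)$. Finally, $V=UG$ with $\|G\|=\|V\|\le\sqrt{2N}$. Hence $\sigma_3(U_J)\ge\sigma_3(V_J)/\sqrt{2N}$. ∎

Together with Theorem 4.2(1), this gives the following.

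**Corollary 5.2.** *For every $\varepsilon>0$ and $n\ge1$, there is an $n+3$ by $n$ matrix $A$, with rows of norm at most $1$, such that*
$$\min_{|S|=n}\sigma_n(A_S)\ge c_\varepsilon n^{-2-\varepsilon}.$$
*It arises as in Lemma 5.1 from a planar set with at most $C_\varepsilon\log(n+3)$ points in convex position.*

**Remark 5.3.** Without the condition on convex position, Corollary 5.2 already follows from [2] and Lemma 5.1.

In Theorem 3.5(1), the constant in front of $\log n$ grows as the grid exponent approaches $1$. We expect that this is unavoidable, but we have no proof.

**Conjecture 5.4.** *For each fixed $K\ge1$, every set $P$ of $n$ points in general position with positive integer coordinates at most $Kn$ satisfies $h(P)\ge\omega_K(n)\log n$, where $\omega_K(n)\to\infty$ as $n\to\infty$.*
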